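# Bahadur Efficiency with Byzantine Sensors: One Estimator for Every Tolerated Attack Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector state is estimated from $m$ independent sensors, each producing i.i.d. measurements, while an adversary controls an unknown set of them from a known family. We ask whether one estimator can be best for every such set at once. The criterion is the exponential rate at which the probability of a Euclidean error above $\delta$ decays, and the competitors are all estimators that are consistent under every tolerated attack. For any dominated model that remains identifiable after two tolerated sets are removed, we construct one estimator whose rate, as $\delta\to0$, is at least an explicit local information. We prove that this rate is optimal for every attack set in three cases: finite alphabets with positive probabilities, smooth parametric models, and differentiable measurement functions with unknown symmetric noise of finite Fisher information. In the last two cases, tolerating $q$ Byzantine sensors and facing $s\le q$ costs exactly the Fisher information of $q+s$ sensors in the worst case. For linear Gaussian sensors, an explicit estimator is optimal for every attack set at every $\delta$. For linear Gaussian dynamics, the same principle gives the optimal error tail.

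## I. Introduction

A fusion center that relies on many exposed sensors must expect some of them to lie. Its designer can decide how many Byzantine sensors to tolerate, but cannot know which sensors will be attacked, or whether any will be. Often the noise distributions are unknown as well. It therefore matters whether tuning an estimator for one of these situations must hurt it in another.

The conditions under which secure estimation is possible are well understood. Fawzi *et al.* [2] characterized exact recovery in noiseless linear systems. Mishra *et al.* [3] bounded the window-averaged error under Gaussian noise with a bank of Kalman filters. Nakahira and Mo [4] bounded induced norms of the error with a bank of observers. Fisher information has served as a performance measure against attackers that flip quantized data at random [6].

Ren, Mo, Chen and Johansson [1] measured an estimator by the decay rate of the worst-case probability that its error exceeds $\delta$. For linear sensors with known Gaussian noise, they found an optimal estimator for given $\delta$ and a given number $q$ of attacked sensors. They left open how to balance this rate against the rate under fewer attacks [1, Remark 3], whether one estimator can serve all $\delta$ for heterogeneous sensors, and how to treat dynamic systems. In binary detection, performance with and without attacks must in general be traded against each other [5].

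Without attacks, this rate is a classical criterion. Bahadur [7] bounded it for consistent estimators and showed that, in regular models, maximum likelihood attains the bound as $\delta\to0$. Shen [9] studied likelihood methods in general parameter spaces. At a fixed $\delta$, an optimal estimator need not exist even in curved exponential families [8], so a general theory has to concern small $\delta$. Under attack, maximum likelihood misses the bound already for three Gaussian sensors (Section V).

We show that, in broad classes of models, no trade-off remains once the tolerated attack sets have been chosen. The contributions are the following.

1. For any dominated i.i.d. model satisfying an identifiability assumption, we construct one estimator whose small-$\delta$ rate is at least a local information, at every parameter and under every tolerated attack set (Theorem 1). The model need not be smooth, compact, convex or finite-dimensional. We know of no result of this generality even without attacks.
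2. In the three classes named in the abstract, no estimator that is consistent under all tolerated attacks does better under any one of them (Theorem 2). In particular, not knowing the symmetric noise densities costs nothing. This is a counterpart, for large deviations under attack, of Stone's adaptivity theorem [10].
3. For the linear Gaussian model of [1], any point in an explicit intersection of ellipsoids is optimal among those estimators for all attack sets and all $\delta$ (Theorem 3). For linear Gaussian dynamics, we fuse a bank of Kalman filters so that the large-$\delta$ tail exponent is optimal for every attack set (Theorem 4).

The main tool is a form of Kirszbraun's theorem [12] in which each point carries its own Lipschitz constant.

*Organization:* Section II states the problem. Section III treats general sensors and Section IV linear Gaussian ones. Section V gives examples and Section VI concludes. The appendices contain the proofs.

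*Notations:* We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball, $\|\cdot\|_1$ for the $L^1$ norm and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. The standard normal distribution function is $\Phi$, and $\chi^2_\nu$ is a chi-squared variable with $\nu$ degrees of freedom. The infimum of the empty set is $\infty$.

## II. Problem Formulation

### A. System Model

Let $\Theta$ be an arbitrary set, and let $x(\theta)\in\mathbb R^n$ be the state associated with $\theta\in\Theta$. The parameter $\theta$ may also contain nuisance quantities, such as noise densities. At time $k$, sensor $i\in\mathcal M\triangleq\{1,\dots,m\}$ measures $z_i(k)$. This measurement lies in a Euclidean space and has density $p_{i,\theta}$ with respect to a fixed probability measure $\mu_i$. Any $\sigma$-finite dominating measure can be replaced by such a $\mu_i$. The measurements are independent across sensors and over time.

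The fusion center receives $y_i(k)=z_i(k)+a_i(k)$. A possibly randomized estimator $f$ maps the data received up to time $k$ to an estimate $\hat x_k$.

**Assumption 1** (Tolerated attacks). The designer knows a nonempty family $\mathcal T$ of subsets of $\mathcal M$. For some unknown $S\in\mathcal T$, $a_i(k)=0$ for all $i\notin S$ and all $k$.

The usual choice is $\mathcal T_q\triangleq\{S:|S|\le q\}$.

**Assumption 2** (Attacker's knowledge). The attacker knows $\theta$, $f$ and the measurements of the sensors in $S$, and may randomize.

Our guarantees remain valid if the attacker sees all measurements.

**Assumption 3** (Identifiability). For all $\theta\in\Theta$, all $S,T\in\mathcal T$ and every sequence $(\theta_l)$ in $\Theta$,
$$\sum_{i\notin S\cup T}\|p_{i,\theta_l}-p_{i,\theta}\|_1\to0\quad\Longrightarrow\quad x(\theta_l)\to x(\theta).$$

For linear Gaussian sensors and $\mathcal T=\mathcal T_q$, this is the $2q$-observability assumed in [1].

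### B. Performance Metric

A *hypothesis* is a pair $h=(\theta,S)\in\mathcal H\triangleq\Theta\times\mathcal T$, and we put $x_h\triangleq x(\theta)$. With $g$ ranging over the attack strategies on $S$, define
$$e_h(f,k,\delta)\triangleq\sup_g\mathbb P_{f,g,h}\big(\|\hat x_k-x_h\|>\delta\big),\qquad r_h(f,\delta)\triangleq\liminf_{k\to\infty}\frac{-\log e_h(f,k,\delta)}{k}.$$
The metric of [1] takes the worst case of $e_h$ over $h$. We keep the dependence on $h$. The *efficiency* of $f$ at $h$ is
$$\operatorname{eff}_h(f)\triangleq\liminf_{\delta\downarrow0}\frac{2r_h(f,\delta)}{\delta^2}.$$
It plays the role of an inverse variance.

**Definition 1.** An estimator $f$ is *secure* if $e_h(f,k,\delta)\to0$ as $k\to\infty$, for all $h\in\mathcal H$ and $\delta>0$.

### C. Problems of Interest

1. *Performance limit.* How efficient can a secure estimator be at a given $h$?
2. *Simultaneous optimality.* Can one estimator reach this limit at every $h$?
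3. *Every threshold.* For linear Gaussian sensors, can it do so at every $\delta$?

## III. Optimal Estimator

### A. Performance Limit

For two densities, define
$$\Delta(p,p')\triangleq\int\varphi(p,p'),\qquad \varphi(u,v)\triangleq\frac{(u-v)^2}{2\max(u,v)},\quad\varphi(0,0)\triangleq0 .$$
This does not depend on the dominating measure. By the Cauchy–Schwarz inequality,
$$\|p-p'\|_1^2\le4\Delta(p,p').\tag{1}$$
Two hypotheses $h=(\theta,S)$ and $h'=(\theta',T)$ are compared on the sensors that both regard as benign:
$$\Delta(h,h')\triangleq\sum_{i\notin S\cup T}\Delta(p_{i,\theta},p_{i,\theta'}),\qquad K(h,h')\triangleq\sum_{i\notin S\cup T}D(p_{i,\theta'}\|p_{i,\theta}).$$

**Definition 2.** The *Byzantine information* at $h$ is
$$I(h)\triangleq\lim_{\eta\downarrow0}\ \inf\Big\{\frac{2\Delta(h,h')}{\|x_{h'}-x_h\|^2}:\ 0<\|x_{h'}-x_h\|\le\eta\Big\}.$$
The quantity $\bar I(h)$ is defined in the same way with $K$ in place of $\Delta$.

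These are local moduli of continuity in the spirit of Donoho and Liu [11]. The next lemma combines Bahadur's argument [7] with the usual attack in which compromised sensors imitate another hypothesis [5].

**Lemma 1.** *If $f$ is secure, then $r_h(f,\delta)\le K(h,h')$ whenever $\|x_{h'}-x_h\|>\delta$. Consequently $\operatorname{eff}_h(f)\le\bar I(h)$.*

*Proof.* See Appendix A. ∎

### B. Intersecting Balls

We will give each hypothesis a number $d(h)$ that measures its inconsistency with the data. Around $x_h$ we draw a ball whose radius is the error allowed at that level of inconsistency. The estimate must lie in all these balls, so the task is to show that they intersect.

In the next definition and lemma, $\mathcal H$ may be any set with associated points $x_h\in\mathbb R^n$, and $\Delta$ any symmetric nonnegative function that vanishes on the diagonal.

**Definition 3.** A function $d:\mathcal H\to[0,\infty]$ *dominates* $\Delta$ if, for all $h_1,\dots,h_N$ and all positive weights $\lambda_j$ summing to one,
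$$\sum_j\lambda_jd(h_j)\ge\frac12\sum_{j,l}\lambda_j\lambda_l\Delta(h_j,h_l).\tag{2}$$

For example, given vectors $v_h$ in a Euclidean space, $\|v_h\|^2$ dominates $\|v_h-v_{h'}\|^2$, because a second moment is at least the variance.

**Lemma 2.** *Let $d$ be finite and dominate $\Delta$. Let the numbers $\alpha_h\in[0,\infty)$ satisfy $\alpha_h\|x_h-x_{h'}\|^2\le\Delta(h,h')$ for all $h,h'$. Then some $c\in\mathbb R^n$ satisfies*
$$\alpha_h\|c-x_h\|^2\le d(h)\quad\text{for all }h.$$
*If $\mathcal H$ is finite and nonempty, $c$ can be taken in the convex hull of the $x_h$.*

*Proof.* See Appendix B. ∎

**Remark 1.** For the example above and constant $\alpha_h$, this is the one-point extension theorem of Kirszbraun [12], and our proof follows its familiar variance proof. The additional step is inequality (7), which lets each hypothesis keep its own constant. For real-valued maps, extensions with point-dependent or local constants are studied in [13], [14].

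We return to the sensor model. Since $I(h)$ is local, Lemma 2 must be localized. For $t>0$, let
$$\omega_h(t)\triangleq\sup\{\|x_{h'}-x_h\|:\Delta(h,h')\le t\},$$
$$\alpha_h(t)\triangleq\inf\Big\{\frac{\Delta(h,h')}{\|x_{h'}-x_h\|^2}:\ \Delta(h,h')\le t,\ x_{h'}\ne x_h\Big\}.$$
With $\kappa\triangleq(2^{1/n}-1)/2$, define the radius
$$R_h(t)\triangleq\min\Big\{\omega_h(4\sqrt t),\ (1+t^\kappa)\sqrt{t/\alpha_h(4\sqrt t)}\Big\}\in[0,\infty],\tag{3}$$
where $t/0=\infty$ and $t/\infty=0$. It is nondecreasing in $t$.

**Lemma 3.** *If $d>0$ dominates $\Delta$, then some $c\in\mathbb R^n$ satisfies $\|c-x_h\|\le R_h(d(h))$ for all $h$ with $d(h)<1$.*

*Proof.* See Appendix B. ∎

### C. The Estimator

For each sensor, fix nested finite Borel partitions of its measurement space that generate the Borel sets, the $k$-th having at most $\sqrt k$ cells. On the $k$-th partition, let $\hat P_{i,k}$ be the empirical distribution of $y_i(1),\dots,y_i(k)$, and let $P_{i,\theta,k}$ be the distribution induced by $p_{i,\theta}$. Let $p^{(k)}_{i,\theta}$ be the density obtained by averaging $p_{i,\theta}$ over each cell with respect to $\mu_i$. Define
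$$d_k(\theta,S)\triangleq\frac1k+\sum_{i\notin S}\Big[D(\hat P_{i,k}\|P_{i,\theta,k})+\|p_{i,\theta}-p^{(k)}_{i,\theta}\|_1\Big].\tag{4}$$
The last term charges each hypothesis for the detail that the partition cannot yet resolve. This is what removes the need for compactness.

**Lemma 4.** *For all $k$ and all received data, $d_k$ dominates $\Delta$.*

*Proof.* See Appendix C. ∎

Let $f^*$ output a point supplied by Lemma 3 for $d=d_k$. We make one choice for each of the finitely many values of $(\hat P_{i,k})_i$, so $f^*$ is measurable. It depends on the model and on $\mathcal T$, but not on $\theta$, $S$ or $\delta$.

**Theorem 1.** *Let Assumptions 1–3 hold. For every $h=(\theta,S)$, $t\in(0,1)$ and $k$,*
$$e_h\big(f^*,k,R_h(t)\big)\le\exp\big(-k(t-\varepsilon_k(\theta))\big),$$
*where*
$$\varepsilon_k(\theta)\triangleq\frac1k+\frac{m\log(k+1)}{\sqrt k}+\sum_{i}\|p_{i,\theta}-p^{(k)}_{i,\theta}\|_1\longrightarrow0 .$$
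*Moreover, $r_h(f^*,\delta)>0$ for all $h$ and $\delta>0$, so $f^*$ is secure, and*
$$\operatorname{eff}_h(f^*)\ge I(h)\quad\text{for every }h\in\mathcal H .$$

*Proof.* See Appendix D. ∎

### D. Simultaneous Optimality

Lemma 1 and Theorem 1 give $I(h)\le\operatorname{eff}_h(f^*)\le\bar I(h)$. The two ends coincide in the following cases.

**(a) Quantized sensors.** Each $\mu_i$ has finite support, and at the parameter $\theta$ considered, $p_{i,\theta}>0$ on that support. The set $\Theta$ and the map $x(\cdot)$ are arbitrary.

**(b) Smooth parametric sensors.** The set $\Theta\subseteq\mathbb R^n$ is open and $x(\theta)=\theta$. At the parameter considered, each $p_{i,\theta}$ is differentiable in quadratic mean [18] with Fisher information matrix $J_i$, and
$$D(p_{i,\theta+v}\|p_{i,\theta})=\tfrac12v^\top J_iv+o(\|v\|^2).$$

**(c) Unknown symmetric noise.** Here $z_i(k)=F_i(x)+w_i(k)\in\mathbb R$, with $x$ in an open set and $F_i$ known and differentiable. The parameter is $\theta=(x,p_1,\dots,p_m)$, where the noise densities $p_i$ range over *all* even Lebesgue densities. At the parameter considered, each $p_i$ is absolutely continuous with $J(p_i)\triangleq\int\dot p_i^2/p_i<\infty$. We put $J_i\triangleq J(p_i)\nabla F_i(x)\nabla F_i(x)^\top$.

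In case (c), Assumption 3 follows from a condition on the $F_i$ alone: for all $x$ and $S,T\in\mathcal T$, if $F_i(x_l)\to F_i(x)$ for all $i\notin S\cup T$, then $x_l\to x$. This is checked in Appendix E.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\theta$ be as in (a), (b) or (c). Then for every $S\in\mathcal T$ and every secure estimator $f$, with $h=(\theta,S)$,*
$$\operatorname{eff}_h(f)\le\operatorname{eff}_h(f^*)=I(h).$$
*In cases (b) and (c),*
$$I(\theta,S)=\min_{T\in\mathcal T}\ \lambda_{\min}\Big(\sum_{i\notin S\cup T}J_i\Big).\tag{5}$$

*Proof.* See Appendix E. ∎

**Remark 2.** Take $\mathcal T=\mathcal T_q$ and $s\le q$. By (5), the best efficiency against the worst set of $s$ sensors is
$$\min_{|U|=q+s}\lambda_{\min}\Big(\sum_{i\notin U}J_i\Big),$$
and $f^*$ attains it for all $s$ together. For identical sensors and a scalar state, it equals $(m-q-s)J_1$. Thus $q$ sensors are the price of being secure, and each sensor actually attacked costs one more.

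**Remark 3.** The comparison is with secure estimators. An estimator tuned to a single threshold need not be secure, and Lemma 1 says nothing about it. Also, $\varepsilon_k(\theta)$ does not depend on the attack, but need not vanish uniformly in $\theta$. We make no claim about the cost of computing $f^*$ in a general model.

## IV. Linear Gaussian Sensors

### A. Optimality at Every Threshold

Consider the model of [1]: $z_i(k)=H_ix+w_i(k)$ with $x\in\mathbb R^n$ and $w_i(k)\sim\mathcal N(0,W_i)$, $W_i>0$. Put
$$G_U\triangleq\sum_{i\notin U}H_i^\top H_i/W_i,\qquad I_S\triangleq\min_{T\in\mathcal T}\lambda_{\min}(G_{S\cup T}).$$
Assumption 3 says that every $I_S$ is positive.

Let $\bar y_i$ be the average of $y_i(1),\dots,y_i(k)$. Let $\hat x_S$ minimize $\sum_{i\notin S}(\bar y_i-H_ix)^2/W_i$, and let $\rho_S^2$ be the minimum value. Since $I_S\le\lambda_{\min}(G_S)$, we may define the possibly degenerate ellipsoid
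$$\mathcal E_S\triangleq\hat x_S+\rho_S\big(I_S^{-1}\mathbf I_n-G_S^{-1}\big)^{1/2}\mathcal B .$$

**Theorem 3.** *Let Assumptions 1–3 hold in this model. For all data, $\bigcap_{S\in\mathcal T}\mathcal E_S$ is nonempty. Let $f^{\rm G}$ be any measurable choice of a point in it, such as the point of least norm. Then for all $h=(x,S)$, $k$ and $\delta>0$,*
$$e_h(f^{\rm G},k,\delta)\le\mathbb P\big(\chi^2_{m-|S|}>kI_S\delta^2\big),$$
*and every secure estimator $f$ satisfies*
$$r_h(f,\delta)\le r_h(f^{\rm G},\delta)=I_S\delta^2/2 .$$

*Proof.* See Appendix F. ∎

**Remark 4.** Computing $f^{\rm G}$ takes one second-order cone program with $|\mathcal T|$ cone constraints. The probability bound is uniform in $x$. For $\mathcal T_q$, the resulting worst-case rate $\min_SI_S\delta^2/2$ equals the upper bound $\bar u(\delta)$ of [1, Lemma 7]. As a by-product, that bound is tight for heterogeneous sensors, and $f^{\rm G}$ is optimal in the sense of [1] for every $\delta$.

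### B. Dynamic Systems

Now let $x(k+1)=Ax(k)+v(k)$ and $z_i(k)=H_ix(k)+w_i(k)$. The initial state and all noises are independent, centered and Gaussian, with known covariances. Attacks obey Assumption 1 and may include any deterministic bias on $S$.

Let $\hat x_U(k)$ be the output of the Kalman filter that ignores the sensors in $U$, and let $P_U(k)$ be its attack-free error covariance. Put
$$\sigma_S^2(k)\triangleq\max_{T\in\mathcal T}\lambda_{\max}\big(P_{S\cup T}(k)\big),$$
which we assume positive. Write $e_S(f,k,\delta)$ for the supremum of $\mathbb P(\|\hat x_k-x(k)\|>\delta)$ over attacks on $S$.

**Theorem 4.**

1. *There is an estimator $f^{\rm K}$, depending on the data only through the current outputs $\hat x_{S\cup T}(k)$, $S,T\in\mathcal T$, such that for all $k$, $S\in\mathcal T$ and $\delta>0$,*
$$e_S(f^{\rm K},k,\delta)\le\mathbb P\big(\chi^2_{n|\mathcal T|}>\delta^2/\sigma_S^2(k)\big).$$
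2. *If an estimator $f$ satisfies $e_T(f,k,\varrho)\le1/2$ for some finite $\varrho$ and all $T\in\mathcal T$, then for all $S\in\mathcal T$ and $\delta>0$,*
$$e_S(f,k,\delta)\ge\Phi\big(-(\delta+\varrho)/\sigma_S(k)\big).$$

*Proof.* See Appendix F. ∎

As $\delta\to\infty$, the logarithms of both bounds are asymptotic to $-\delta^2/(2\sigma_S^2(k))$. Hence, among estimators whose median error the attacker cannot make arbitrarily large, $f^{\rm K}$ has the best tail exponent for every $S$ and $k$. If the system stays detectable after removing any $S\cup T$, then $\sigma_S(k)$ is bounded and the guarantee is uniform in time.

## V. Numerical Examples

### A. Dependence on the Attack Set

Take the four sensors used in [1], with $H=[1,0;\,0,1;\,1,2;\,2,1]$, $(W_1,\dots,W_4)=(1,2,2,1)$ and $\mathcal T=\mathcal T_1$. Formula (5) gives the following optimal efficiencies.

| Noise | $S=\emptyset$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{4\}$ |
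|---|---|---|---|---|---|
| Gaussian, variance $W_i$ | 0.592 | 0.086 | 0.172 | 0.172 | 0.086 |
| Laplace, variance $W_i$ | 1.185 | 0.172 | 0.343 | 0.343 | 0.172 |
| Cauchy, scale $\sqrt{W_i}$ | 0.296 | 0.043 | 0.086 | 0.086 | 0.043 |

The worst-case criterion sees only the smallest entry of a row. The estimator $f^*$ for case (c) attains all fifteen entries without being told the row or the column.

### B. Comparison with Maximum Likelihood

Take three sensors with $H_i=W_i=1$ and $\mathcal T=\mathcal T_1$. Maximizing the likelihood over the state and a constant bias on one sensor returns the midpoint of the two closest averages.

Let $x=0$, and let sensor 3 report $1.4\delta$. The error exceeds $\delta$ on an open set of values of $(\bar y_1,\bar y_2)$ whose closure contains $(-0.2\delta,0.6\delta)$. The rate is therefore at most $0.2\delta^2$ and the efficiency at most $0.4$. The optimal efficiency is $1$.

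## VI. Conclusion and Future Work

In every identifiable dominated model with independent i.i.d. sensors, one estimator has efficiency at least the Byzantine information under all tolerated attacks. In the three classes of Theorem 2, no secure estimator improves on it under any tolerated attack set. For linear Gaussian sensors, this holds at every threshold and has a counterpart for Kalman filtering. Two questions remain: practical algorithms in the non-Gaussian case, and the exact limit in irregular models where $I<\bar I$.

## Appendix A: Proof of Lemma 1

Let $h=(\theta,S)$ and $h'=(\theta',T)$. Under $h$, let each sensor in $S$ send independent samples from $p_{i,\theta'}$. Under $h'$, let each sensor in $T\setminus S$ send independent samples from $p_{i,\theta}$, and leave the others unaltered. Call the resulting laws $\mathbb P$ and $\mathbb P'$. They differ only on the sensors outside $S\cup T$, so up to time $k$ we have $D(\mathbb P'\|\mathbb P)=kK(h,h')$.

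Let $E_k=\{\|\hat x_k-x_h\|>\delta\}$. Since $f$ is secure and $\|x_{h'}-x_h\|>\delta$, we have $\mathbb P'(E_k)\to1$. The data processing inequality gives
$$kK(h,h')\ge\mathbb P'(E_k)\log\frac1{\mathbb P(E_k)}-\log2 .\tag{6}$$
This proves the first claim.

If $\bar I(h)<\infty$, take hypotheses $h_l$ with $0<\|x_{h_l}-x_h\|\to0$ along which the ratio defining $\bar I(h)$ converges to $\bar I(h)$. The first claim with $\delta_l=(1-1/l)\|x_{h_l}-x_h\|$ gives the second. ∎

## Appendix B: Proofs of Lemmas 2 and 3

### A. A Weighted Variance Inequality

Let $(\alpha,X)$ be a finitely supported random element of $[0,\infty)\times\mathbb R^n$, and let $(\alpha',X')$ be an independent copy. We claim that
$$\mathbb E\big[\alpha\|X-\mathbb EX\|^2\big]\le\tfrac12\,\mathbb E\big[\max(\alpha,\alpha')\|X-X'\|^2\big].\tag{7}$$
We have $\alpha=\int_0^\infty\mathbf 1\{\alpha>t\}\,dt$ and $\max(\alpha,\alpha')=\int_0^\infty\max(\mathbf 1\{\alpha>t\},\mathbf 1\{\alpha'>t\})\,dt$. It therefore suffices to treat $\alpha\in\{0,1\}$.

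Assume $\mathbb EX=0$, and put $b=1-\alpha$ and $b'=1-\alpha'$. Then $\max(\alpha,\alpha')=1-bb'$, so the right side of (7) equals
$$\mathbb E\|X\|^2-\mathbb E[b]\,\mathbb E\big[b\|X\|^2\big]+\|\mathbb E[bX]\|^2 .$$
Since $\mathbb E[b]\le1$, this is at least $\mathbb E[(1-b)\|X\|^2]$, which proves (7).

### B. Proof of Lemma 2

Suppose first that $\mathcal H$ is finite. Let $C$ be the convex hull of the $x_h$. For $c\in C$ and a probability vector $\lambda$, put
$$L(c,\lambda)=\sum_h\lambda_h\big(\alpha_h\|c-x_h\|^2-d(h)\big).$$
By the symmetry of $\Delta$, we have $\max(\alpha_h,\alpha_{h'})\|x_h-x_{h'}\|^2\le\Delta(h,h')$. Hence (7) and (2) give $L(\sum_h\lambda_hx_h,\lambda)\le0$ for every $\lambda$.

The function $L$ is continuous, convex in $c$ and linear in $\lambda$, and both variables range over compact convex sets. The minimax theorem gives $\min_c\max_\lambda L=\max_\lambda\min_cL\le0$, which is the claim.

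For infinite $\mathcal H$, constraints with $\alpha_h=0$ are void. The others define compact balls with the finite intersection property, so they have a common point. ∎

### C. Proof of Lemma 3

For two hypotheses, (2) gives $\Delta(h,h')\le d(h)/(1-\lambda)+d(h')/\lambda$ for all $\lambda\in(0,1)$. Minimizing over $\lambda$,
$$\Delta(h,h')\le\big(\sqrt{d(h)}+\sqrt{d(h')}\big)^2.\tag{8}$$

Balls of infinite radius may be discarded. By Helly's theorem [17], compact convex sets in $\mathbb R^n$ have a common point if any $n+1$ of them do. So fix $h_1,\dots,h_{n+1}$, not necessarily distinct. Write $x_j$, $d_j$ and $\Delta_{jl}$ for the associated quantities, ordered so that $0<d_1\le\dots\le d_{n+1}<1$. Put $\omega_j=\omega_{h_j}(4\sqrt{d_j})$ and $\alpha_j=\alpha_{h_j}(4\sqrt{d_j})$.

We split the list at its first large gap. Let $\beta=2^{-1/n}$, and let $N$ be the smallest $j\le n$ with $d_{j+1}>d_j^\beta$. If there is none, let $N=n+1$. Then
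$$d_N\le d_1^{\beta^{N-1}}\le\sqrt{d_1}.$$
For every $j$ and every $l\le N$, both $d_j$ and $d_l$ are thus at most $\sqrt{d_j}$. By (8), $\Delta_{jl}\le4\sqrt{d_j}$, and therefore
$$\|x_l-x_j\|\le\omega_j\qquad(l\le N).$$
Every point of $C=\operatorname{conv}\{x_1,\dots,x_N\}$ then lies within $\omega_j$ of $x_j$. This meets the first bound in (3).

If $\alpha_j=\infty$, then $\omega_j=0$ and nothing more is needed for that $j$, so we replace $\alpha_j$ by $0$. By the definition of $\alpha_h(\cdot)$,
$$\alpha_j\|x_l-x_j\|^2\le\Delta_{jl}\qquad(\text{all }j,\ l\le N).\tag{9}$$
Lemma 2, applied to $h_1,\dots,h_N$, gives $c\in C$ with $\alpha_j\|c-x_j\|^2\le d_j$ for $j\le N$.

For $j>N$ and $l\le N$, the gap gives $d_l\le d_j^{1/\beta}=d_j^{1+2\kappa}$. By (8) and (9),
$$\alpha_j\|x_l-x_j\|^2\le(1+d_j^\kappa)^2d_j .$$
By convexity, the same holds with $c$ in place of $x_l$. Thus $c$ meets the second bound in (3) for every $j$. ∎

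## Appendix C: Proof of Lemma 4

*Step 1.* Let $U\ge0$ be finitely supported and let $U'$ be an independent copy. We show that
$$\mathbb EU-\exp(\mathbb E\log U)\ge\tfrac12\mathbb E\varphi(U,U').\tag{10}$$
This sharpens the lower bound of Cartwright and Field [15], which has the overall maximum of $U$ in the denominator.

By continuity we may assume $U>0$. Replace $U$ by $U_t=\min(U,t)$. Both sides are continuous in $t$ and vanish at $t=\min U$, so it suffices to compare derivatives at each $t$ that is not a value of $U$. Put $w=\mathbb P(U>t)$. The left side has derivative
$$w\Big(1-\frac{\exp(\mathbb E\log U_t)}t\Big)\ge w\Big(1-\frac{\mathbb EU_t}t\Big)=w\,\mathbb E(1-U/t)_+ .$$
For $u<t$ we have $\partial_t\varphi(t,u)=\frac12(1-u^2/t^2)\le1-u/t$. The right side therefore has derivative
$$w\,\mathbb E\big[\partial_t\varphi(t,U)\mathbf 1\{U<t\}\big]\le w\,\mathbb E(1-U/t)_+ .$$
This proves (10).

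*Step 2.* Let $Q,P_1,\dots,P_N$ be distributions on a finite set, let $\lambda_j$ be positive weights summing to one, and put $Z=\sum_a\prod_jP_j(a)^{\lambda_j}$. Jensen's inequality, followed by (10) at each point $a$, gives
$$\sum_j\lambda_jD(Q\|P_j)\ge-\log Z\ge1-Z\ge\frac12\sum_{j,l}\lambda_j\lambda_l\Delta(P_j,P_l).\tag{11}$$
The outer inequality also holds when the weights sum to less than one, since its left side is linear in $\lambda$ and its right side is quadratic.

*Step 3.* The function $\varphi$ is positively homogeneous and $1$-Lipschitz in each argument. With $\pi_i(\theta)=\|p_{i,\theta}-p^{(k)}_{i,\theta}\|_1$, it follows that
$$\Delta(p_{i,\theta},p_{i,\theta'})\le\Delta(P_{i,\theta,k},P_{i,\theta',k})+\pi_i(\theta)+\pi_i(\theta').$$
Take hypotheses $h_j=(\theta_j,S_j)$ and weights as in (2), and fix a sensor $i$. Apply (11) with $Q=\hat P_{i,k}$ to the indices $j$ with $i\notin S_j$. Together with the last display, this yields
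$$\sum_{j:\,i\notin S_j}\lambda_j\big[D(\hat P_{i,k}\|P_{i,\theta_j,k})+\pi_i(\theta_j)\big]\ge\frac12\sum_{j,l:\ i\notin S_j\cup S_l}\lambda_j\lambda_l\Delta(p_{i,\theta_j},p_{i,\theta_l}).$$
Summing over $i$ gives (2). ∎

## Appendix D: Proof of Theorem 1

Let $h=(\theta,S)$ be true. If $d_k(h)\le t<1$, then the definition of $f^*$ and the monotonicity of $R_h$ give $\|\hat x_k-x_h\|\le R_h(t)$. Moreover, $d_k(h)$ depends only on benign sensors. Hence
$$e_h(f^*,k,R_h(t))\le\mathbb P(d_k(h)>t).$$

By the method of types [16, Section 2.1], the empirical distribution of $k$ independent samples from $P$ equals a given $Q$ with probability at most $e^{-kD(Q\|P)}$. The tuple $(\hat P_{i,k})_{i\notin S}$ has independent entries and takes at most $(k+1)^{m\sqrt k}$ values. So, for every real $u$,
$$\mathbb P\Big(\sum_{i\notin S}D(\hat P_{i,k}\|P_{i,\theta,k})>u\Big)\le(k+1)^{m\sqrt k}e^{-ku}.$$
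With (4), this proves the stated bound. Martingale convergence gives $p^{(k)}_{i,\theta}\to p_{i,\theta}$ in $L^1(\mu_i)$, so $\varepsilon_k(\theta)\to0$. Consequently, for $t\in(0,1)$,
$$R_h(t)\le\delta\quad\Longrightarrow\quad r_h(f^*,\delta)\ge t.\tag{12}$$

By (1), Assumption 3 and the finiteness of $\mathcal T$, we have $\omega_h(t)\to0$ as $t\to0$. Hence $R_h(t)\to0$, and (12) gives $r_h(f^*,\delta)>0$ for every $\delta>0$.

Every $h'$ in the infimum defining $\alpha_h(t)$ satisfies $0<\|x_{h'}-x_h\|\le\omega_h(t)$. Thus $\lim_{t\to0}2\alpha_h(t)\ge I(h)$. Let $0<\gamma<I(h)$ and $t=\gamma\delta^2/2$. For all small $\delta$,
$$R_h(t)^2\le\frac{(1+t^\kappa)^2\,\gamma}{2\alpha_h(4\sqrt t)}\,\delta^2\le\delta^2 .$$
By (12), $\operatorname{eff}_h(f^*)\ge\gamma$. Letting $\gamma\uparrow I(h)$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

We already know that $I(h)\le\operatorname{eff}_h(f^*)\le\bar I(h)$ and $\operatorname{eff}_h(f)\le\bar I(h)$. It remains to show $\bar I(h)\le I(h)$ and to verify (5).

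When $I(h)<\infty$, we use a *minimizing sequence* $h_l=(\theta_l,T)$. It has $0<\|x_{h_l}-x_h\|\to0$, and the ratio in Definition 2 converges to $I(h)$ along it. We may keep $T$ fixed because $\mathcal T$ is finite. Note that $\Delta(h,h_l)\to0$.

### A. Quantized Sensors

We may assume $I(h)<\infty$. Along a minimizing sequence, (1) and positivity give $p_{i,\theta_l}/p_{i,\theta}\to1$ uniformly on the alphabet, for each $i\notin S\cup T$. As $u/v\to1$,
$$u\log(u/v)-u+v=(1+o(1))\varphi(u,v).$$
Summing over the alphabet gives $K(h,h_l)=(1+o(1))\Delta(h,h_l)$. Hence $\bar I(h)\le I(h)$.

### B. Smooth Parametric Sensors

The assumed expansion of $D$ shows that $\bar I(h)$ equals the right side of (5). It suffices to prove the same expansion for $\Delta$.

Let $v_l\to0$ with $v_l/\|v_l\|\to u$. Write $p=p_{i,\theta}$ and $p_l=p_{i,\theta+v_l}$, and let $\dot\ell$ be the score. Differentiability in quadratic mean gives
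$$b_l\triangleq\frac{\sqrt{p_l}-\sqrt p}{\|v_l\|}\longrightarrow b\triangleq\tfrac12(u^\top\dot\ell)\sqrt p\quad\text{in }L^2(\mu_i).$$
Now $2\Delta(p,p_l)/\|v_l\|^2=\int b_l^2\gamma_l$, where $\gamma_l=(\sqrt p+\sqrt{p_l})^2/\max(p,p_l)$, set to $4$ where both densities vanish. The factor $\gamma_l$ lies in $[1,4]$ and tends to $4$ in measure on $\{p>0\}$. Outside that set, $b=0$. The integral therefore converges to $4\int b^2=u^\top J_iu$, as required.

### C. Unknown Symmetric Noise

Fix a sensor and shift its measurements by $F_i(x)$. The true density $p$ is then even. An alternative density $p'$ with state $x'$ is symmetric about $t=F_i(x')-F_i(x)$.

*Identifiability.* Reflection about $t$ fixes $p'$ and maps $p$ to $p(\cdot-2t)$. Hence
$$\|p-p(\cdot-2t)\|_1\le2\|p-p'\|_1 .$$
The left side is continuous in $t$, is positive for $t\ne0$, and tends to $2$ as $|t|\to\infty$. So $\|p-p'\|_1\to0$ forces $t\to0$. This holds for every even density $p$, and proves the sufficient condition for Assumption 3 stated in Section III-D.

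*Lower bound on $I$.* We may assume $I(h)<\infty$. Along a minimizing sequence, $t\to0$ and $\|p-p'\|_1\to0$ for each $i\notin S\cup T$. Let $\psi$ be odd, continuously differentiable and compactly supported, with $\int\psi^2p>0$. Symmetry gives $\int\psi(z-t)p'(z)\,dz=0$ and $\int\psi p=0$, so
$$\int\psi(z-t)\big(p(z)-p'(z)\big)dz=t\int\psi\dot p+o(t).$$
By the Cauchy–Schwarz inequality, the square of the left side is at most
$$2\Delta(p,p')\int\psi(z-t)^2\max(p,p')\,dz=2\Delta(p,p')\Big(\int\psi^2p+o(1)\Big).$$
Such functions $\psi$ are dense among the odd functions in $L^2(p)$, and $\dot p/p$ is one of the latter. The supremum of $(\int\psi\dot p)^2/\int\psi^2p$ is therefore $J(p)$, as in Huber's variational formula [19]. It follows that
$$2\Delta(p,p')\ge(J(p)-o(1))\,t^2 .$$
Substitute $t=\nabla F_i(x)^\top(x'-x)+o(\|x'-x\|)$ and sum over $i\notin S\cup T$. This shows that $I(h)$ is at least the right side of (5).

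*Upper bound on $\bar I$.* Let $T$ and a unit eigenvector $u$ attain the minimum in (5), and let $x'=x+su$ with $s\to0$. For each sensor choose the geometric mean familiar from the Chernoff bound:
$$p'(z)=\sqrt{p(z)p(z-2t)}\big/Z_t,\qquad Z_t=\int\sqrt{p(z)p(z-2t)}\,dz .$$
Finite Fisher information makes the location family differentiable in quadratic mean [18, Section 12.2]. Thus $Z_t=1-J(p)t^2/2+o(t^2)$.

The density $p'$ is symmetric about $t$, so it belongs to the model. The function $\log(p(z-2t)/p(z))$ is odd about $t$. It is integrable under $p'$ because $\sqrt{ab}\,|\log(a/b)|\le a+b$. Hence
$$D(p'\|p)=-\log Z_t=J(p)t^2/2+o(t^2).$$
Summing over $i\notin S\cup T$ shows that $\bar I(h)$ is at most the right side of (5). ∎

## Appendix F: Proofs of Theorems 3 and 4

### A. Proof of Theorem 3

For $h=(x,S)$, let $v_h\in\mathbb R^m$ have entries $(\bar y_i-H_ix)/\sqrt{W_i}$ for $i\notin S$ and zero for $i\in S$. For $h'=(x',T)$, keeping only the entries outside $S\cup T$ gives
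$$\|v_h-v_{h'}\|^2\ge(x-x')^\top G_{S\cup T}(x-x')\ge I_S\|x-x'\|^2 .$$
Apply Lemma 2 with $d(h)=\|v_h\|^2$, with $\|v_h-v_{h'}\|^2$ in the role of $\Delta$, and with $\alpha_h=I_S$. It yields a point $c$ such that, for every $S\in\mathcal T$,
$$I_S\|c-x\|^2\le\|v_{(x,S)}\|^2=(x-\hat x_S)^\top G_S(x-\hat x_S)+\rho_S^2\quad\text{for all }x.\tag{13}$$

We check that (13) is equivalent to $c\in\mathcal E_S$. If $\rho_S=0$, both say that $c=\hat x_S$. Otherwise put $b=(c-\hat x_S)/\rho_S$ and $x=\hat x_S+G_S^{-1/2}u$. Then (13) reads
$$\|G_S^{-1/2}u-\rho_Sb\|^2\le I_S^{-1}(\|u\|^2+\rho_S^2)\quad\text{for all }u .$$
By homogeneity and continuity, this says that the matrix $[\,G_S^{-1/2},\ b\,]$ has norm at most $I_S^{-1/2}$. Equivalently, $bb^\top\preccurlyeq I_S^{-1}\mathbf I_n-G_S^{-1}$, which is $c\in\mathcal E_S$.

So the ellipsoids intersect, and every point of the intersection satisfies (13). Under the true hypothesis, $k\|v_h\|^2$ is a $\chi^2_{m-|S|}$ variable, whatever the attack. This gives the probability bound and $r_h(f^{\rm G},\delta)\ge I_S\delta^2/2$. In particular, $f^{\rm G}$ is secure.

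Finally, $K(h,h')=\frac12(x-x')^\top G_{S\cup T}(x-x')$. Its infimum over $T$ and $\|x'-x\|>\delta$ is $I_S\delta^2/2$, so Lemma 1 gives the converse. ∎

### B. Proof of Theorem 4

Fix $k$ and omit it from the notation. The state and all true measurements up to time $k$ are linear functions of one standard Gaussian vector $\xi$. If no sensor outside $U$ is attacked, then $\hat x_U-x=L_U\xi$ for a matrix $L_U$ with $L_UL_U^\top=P_U$.

*Part 1.* Call a triple $(S,\tilde x,v)$ an *explanation* of the filter outputs if
$$\hat x_{S\cup T}-\tilde x=L_{S\cup T}\,v\quad\text{for all }T\in\mathcal T .$$
Two explanations $(S,\tilde x,v)$ and $(T,\tilde x',v')$ share the filter indexed by $S\cup T$. Hence
$$\|\tilde x-\tilde x'\|=\|L_{S\cup T}(v-v')\|\le\sigma_S\|v-v'\| .$$
Apply Lemma 2 to the set of explanations, with $d=\|v\|^2$, $\Delta=\|v-v'\|^2$ and $\alpha=\sigma_S^{-2}$. It shows that some $c$ satisfies $\|c-\tilde x\|\le\sigma_S\|v\|$ for every explanation. Let $f^{\rm K}$ output the point of least norm in the closed convex set of such $c$. This is a semialgebraic, hence measurable, function of the filter outputs.

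Suppose $S$ is attacked. Let $\Pi$ be the orthogonal projection onto the span of the rows of all $L_{S\cup T}$, $T\in\mathcal T$. Then $(S,x,\Pi\xi)$ is an explanation, so the error is at most $\sigma_S\|\Pi\xi\|$. The rank of $\Pi$ is at most $n|\mathcal T|$, which proves Part 1.

*Part 2.* Let $T$ attain the maximum defining $\sigma_S$, and put $U=S\cup T$. Write $x=B\xi$, and let $z(\xi)$ be the array of true measurements. Let $V$ be the subspace on which all measurements outside $U$ vanish. The Kalman estimate is the conditional mean, so $L_U=-B\Pi_V$, where $\Pi_V$ projects orthogonally onto $V$. Hence some unit vector $u\in V$ has $\|Bu\|=\sigma_S$.

Fix $\tau>(\delta+\varrho)/\sigma_S$. The array $z(\tau u)$ vanishes outside $U$. Split it as $b_1+b_2$, with $b_1$ supported on $S$ and $b_2$ on $T\setminus S$. Then
$$z(\xi+\tau u)-b_1=z(\xi)+b_2 .$$
Thus the attack $-b_1$ on $S$ with noise $\xi+\tau u$ produces the same data as the attack $b_2$ on $T$ with noise $\xi$. The two states are at distance $\tau\sigma_S>\delta+\varrho$.

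Let $\pi(\xi)$ be the conditional probability, given $\xi$, that $f$ lands within $\varrho$ of $B\xi$ under the second attack. By assumption, $\mathbb E\pi(\xi)\ge1/2$. Under the first attack, the error exceeds $\delta$ with probability at least $\mathbb E\pi(\xi-\tau u)$. By the Neyman–Pearson lemma for $\mathcal N(0,\mathbf I)$ and $\mathcal N(-\tau u,\mathbf I)$, this is at least $\Phi(-\tau)$. Letting $\tau\downarrow(\delta+\varrho)/\sigma_S$ completes the proof. ∎
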